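# Infinite random graphs as finite-alphabet time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on an unknown graph of degree at most $M$ reports only the degree of the current vertex, its data point, and its colour. The colours are drawn independently, once and for all, from a set of size $q$. It is shown that for $q\ge100M^7$ the distribution of this time series determines the distribution of the random graph, and that this fails for $q$ up to the order of $M/\log^2M$. Thus colours of $\Theta(\log M)$ bits are necessary and sufficient. As an application, two hypotheses about stationary ergodic infinite graphs can be tested from growing neighbourhoods of a walk if and only if they can be tested from this time series. Another consequence is that an infinite transitive graph can be reconstructed from a single sequence of colours.

## 1 Introduction

A very large network is usually explored by a crawler that moves from a vertex to one of its neighbours. To learn the shape of the network, the crawler apparently has to recognise the vertices it has already seen. Otherwise it cannot tell a triangle from a path, or even a step forward from a step back. In an infinite graph this takes infinitely many names.

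Ryabko (2017) proposed a statistical theory for this situation. Its only assumption, besides bounded degree, is that the graph is stationary and ergodic in the sense of Benjamini and Curien (2012). A sample consists of a random walk together with ever larger neighbourhoods of the vertices it visits, and the paper asks what a sample must contain for consistent inference to be possible. It also observes that time series are a special case of random graphs. For a special class of trees it goes the other way, by listing the numbers of children and the data along a path. For general graphs such a list is not enough: it is the same for all $d$-regular graphs without data.

Here we show that a bounded amount of randomness at each vertex repairs this completely. Give every vertex one of $q$ colours at random; one may think of a hash value of fixed length. The *record* is the sequence of triples (degree, data point, colour) seen by the walk. For graphs of degree at most $M$ we prove the following.

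- If $q\ge100M^7$, the distribution of the record determines that of the rooted graph. The inversion is uniform over all graphs and comes with a rate (Theorems 2 and 7).
- For such $q$, every testing problem about stationary ergodic infinite graphs is equivalent to the corresponding problem about their records, which are stationary ergodic time series over one finite alphabet (Theorem 11).
- If $q$ is below a constant multiple of $M/\log^2M$, two different stationary ergodic distributions can have identically distributed records (Theorem 12).

The point is that $q$ depends neither on the size of the structures to be learned nor on the accuracy. If $q$ may grow, colours act as names and the problem is easy. With $q$ fixed, confusions occur at a constant rate, and every set of more than $q$ vertices contains one. The proof does not try to resolve them. It considers the finite cluster of rare colours around the root, and shows that one cluster can imitate another, well-coloured one only if it is larger by a constant factor (Lemma 4). Since large clusters are exponentially unlikely, the bias caused by imitations can be removed by a contraction argument.

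**Related work: anonymous walks and random sceneries.** Micali and Zhu (2016) reconstruct a ball around the starting vertex from the distribution of *anonymous walks*, in which all coincidences between visited vertices are revealed. This is the case $q=\infty$. Benjamini et al. (2006) study what the return times to one vertex say about a finite graph, and ask how many random colours are needed to recover an $n$-vertex graph from a single colouring. The preprint arXiv:2612.09407 appears, from its title and bibliography, to concern that problem; we have not seen its text and cannot offer a detailed comparison. In the present paper the graph may be infinite and random, and the object recovered is its distribution.

In scenery reconstruction the graph is known and the colouring is not; see Löwe and Matzinger (2002) for $\mathbb Z^2$ with many colours, and den Hollander and Steif (2006) for a survey. Individual colourings can be indistinguishable (Lindenstrauss, 1999; Gross and Grupel, 2017). Here the roles of graph and colouring are exchanged, and recurrence is not needed.

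Three ingredients of the proof have well-known antecedents: the matrix approach to functions of Markov chains (Blackwell and Koopmans, 1957), coverings and distance-two colourings in anonymous networks (Angluin, 1980; Emek et al., 2014), and fibre products of labelled graphs (Stallings, 1983).

## 2 Setup: Random graphs and their records

We use the formalism of Ryabko (2017), for undirected graphs. Fix $M\ge2$ and a finite set $\mathcal X$. A *network* is a connected simple graph $G$, with at least one edge and all degrees at most $M$, carrying a data point $X_v\in\mathcal X$ at each vertex. Let $\mathcal G_*$ be the compact space of isomorphism classes of rooted networks $(G,o)$. For $r\ge1$, a function on $\mathcal G_*$ is *$r$-local* if it depends only on the induced ball $B_G(o,r)$. The integrals of local functions determine a distribution on $\mathcal G_*$, and they define the topology of the distributional distance.

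Let $O_0=o,O_1,\dots$ be the simple random walk on $G$. A distribution $\mu$ on $\mathcal G_*$ is *stationary* (*ergodic*) if the sequence $(G,O_n)_{n\ge0}$ is. Denote by $\mathcal S$ (respectively $\mathcal E$) the stationary (respectively stationary ergodic) distributions concentrated on infinite networks. The set $\mathcal S$ is compact and convex, and each of its elements is a mixture of elements of $\mathcal E$ (Ryabko, 2017, Section 2).

**Definition 1 (record).** Let the *colours* $\xi_v$, $v\in G$, be uniform on $\{1,\dots,q\}$ and independent of each other and of the walk. The *letter* of $v$ is $\ell(v):=(\deg v,X_v,\xi_v)$. It belongs to a finite alphabet $\Sigma$. The *record* is the sequence $Z_n:=\ell(O_n)$, $n\ge0$.

We write $\mathbb P_{G,o}$ and $\mathbb E_{G,o}$ for probability and expectation over the colours and the walk. For a finite signed measure $\sigma$ on $\mathcal G_*$, put
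$$R_\sigma:=\int\mathbb P_{G,o}(Z\in\cdot)\,d\sigma .$$
Constants $C$, and those implicit in $O(\cdot)$, depend only on $M$, $q$, $|\mathcal X|$ and, where there is one, the radius $r$. Norms of vectors are Euclidean, and norms of matrices are operator norms.

## 3 Inverting the record

Stationarity plays no role in this section.

**Theorem 2 (Inversion).** Let $q\ge100M^7$ and let $f:\mathcal G_*\to[0,1]$ be $r$-local. For every $N\in\mathbb N$ there are $L\le CN^{16}$ and $\varphi:\Sigma^{L+1}\to\mathbb R$ with $|\varphi|\le\exp(CN^{16})$ such that
$$\big|\mathbb E_{G,o}\,\varphi(Z_0,\dots,Z_L)-f(G,o)\big|\le Ce^{-N}\qquad\text{for all }(G,o)\in\mathcal G_* .$$
In particular, $R_\mu=R_{\mu'}$ implies $\mu=\mu'$ for all distributions $\mu,\mu'$ on $\mathcal G_*$.

The proof occupies the rest of the section. Set
$$c:=M^{-4},\qquad k:=4M^6,\qquad p:=k/q\le1/(25M).$$
Call the colours $1,\dots,k$ *active*, and likewise the letters and vertices that have these colours.

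A *pattern* is a finite connected rooted graph with degrees at most $M$ and an active letter at each vertex, taken up to isomorphism. Its number of vertices is written $|H|$. The *cluster* is the component of $o$ in the subgraph of $G$ induced by the active vertices, with its letters. It is empty if $o$ is not active. By the standard count, at most $(eM)^n$ connected sets of size $n$ contain $o$, so
$$\mathbb P_{G,o}(|\text{cluster}|\ge n)\le(eMp)^n\le e^{-2n}.\tag{1}$$

A pattern is *separated* if no vertex has two neighbours with the same letter. It is *rigid* if, in addition, the letter of the root occurs nowhere else in it.

For a pattern $H$, let $A$ be its adjacency matrix, acting on $\mathbb R^H$. Let $Q_a$ be the coordinate projection onto the vertices with letter $a$, and let $A_{ba}:=Q_bAQ_a$. The same symbols are used for all patterns, and always $\|A\|\le M$. On a separated pattern $A_{ba}$ is a partial permutation matrix, so
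$$\|A_{ba}\|\le1,\qquad A_{ba}A_{ab}A_{ba}=A_{ba}.\tag{2}$$

Call a matrix $T:\mathbb R^K\to\mathbb R^H$ an *$\varepsilon$-map* if $TQ_a=Q_aT$ for all $a$ and $\|AT-TA\|\le\varepsilon$. The first lemma is an approximate form of Schur's lemma.

**Lemma 3.** Let $K$ be rigid with root $o$, let $H$ be separated, and let $T:\mathbb R^K\to\mathbb R^H$ be an $\varepsilon$-map. Put $\varepsilon':=|H||K|\varepsilon$.

(a) If $H=K$ and $T(o,o)=1$, then all entries of $T-I$ are at most $\varepsilon'$ in absolute value.

(b) If $H\ne K$ is rigid with root $o'$, then $|T(o',o)|\le\varepsilon'$.

(c) If $|T(v,o)|>\varepsilon'$ for some $v$, then either $|H|\ge2|K|$, or $H$ equals $K$ up to the position of the root.

**Proof.** Consider the graph whose vertices are the pairs $(v,x)\in H\times K$ with $\ell(v)=\ell(x)$, two pairs being adjacent if both coordinates are. The entries of $T$ vanish outside these pairs. Fix such a pair $(v,x)$ and a letter $b$.

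Suppose $x$ has a neighbour $y$ with letter $b$. Then $(TA)(v,y)=T(v,x)$, because $x$ is the only neighbour of $y$ with letter $\ell(v)$. Also, $(AT)(v,y)$ equals $T(u,y)$ if $v$ has a neighbour $u$ with letter $b$, and equals $0$ otherwise. Suppose instead that $v$ has such a neighbour $u$ and $x$ has none. Then $(AT)(u,x)=T(v,x)$ and $(TA)(u,x)=0$.

Hence the entries of $T$ at adjacent pairs differ by at most $\varepsilon$. Moreover, $|T(v,x)|\le\varepsilon$ unless the neighbours of $v$ and of $x$ carry the same set of letters. Consequently, if a connected component $\Gamma$ contains a pair with $|T|>\varepsilon'$, these sets agree at all its pairs. Both projections $\Gamma\to H$ and $\Gamma\to K$ are then covering maps. A covering of a connected graph is onto and has fibres of constant size.

(a) A component that covers $K$ contains a pair with second coordinate $o$, and this pair must be $(o,o)$. The component of $(o,o)$ is the diagonal. This bounds the off-diagonal entries. The bound on the diagonal follows from its connectedness.

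(b) Otherwise the component of $(o',o)$ covers both patterns. Its fibres over $o$ and over $o'$ are single pairs, so $H$ and $K$ are isomorphic as rooted patterns.

(c) In the component of $(v,o)$, the fibre over $v$ is a single pair. This component is therefore isomorphic to $H$, so $H$ covers $K$, with one sheet or with at least two. ∎

Next we construct a polynomial in $A$ and the $Q_a$ that recognises a given rigid pattern. Fix a polynomial $g$ with $g(1)=1$ and $|s\,g(s^2)|\le1$ for $0\le s\le M$. For example, take $s\,g(s^2)=\pm\mathsf T_j\big(s\sin\frac{\pi}{2j}\big)$, where $\mathsf T_j$ is the Chebyshev polynomial of degree $j=2M+1$. Put
$$U_{ba}:=A_{ba}\,g(A_{ab}A_{ba}).$$
The singular value decomposition gives $\|U_{ba}\|\le1$ on every pattern, and (2) gives $U_{ba}=A_{ba}$ on separated ones.

Let $K$ be rigid, with root $o$ and root letter $a$. For each $x\in K$ choose a shortest path $o=x_0,\dots,x_i=x$, and define
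$$W_x:=U_{\ell(x_i)\ell(x_{i-1})}\cdots U_{\ell(x_1)\ell(x_0)}Q_a,\qquad D_x:=AW_x-\sum_{y\sim x}W_y,$$
$$\Phi_K:=Q_a-\frac1{4M^2|K|}\sum_{x\in K}D_x^*D_x .$$
These are non-commutative polynomials, so they can be evaluated on any pattern $H$. Since $D_x=D_xQ_a$ and $\|D_x\|\le2M$, we always have $0\le\Phi_K\le Q_a$. On $K$ itself, writing $\delta_x$ for the coordinate vectors, we have $W_x=\delta_x\delta_o^*$ and $D_x=0$. Thus
$$\Phi_K=\delta_o\delta_o^*\quad\text{on }K.\tag{3}$$

From now on $N$ is sufficiently large and $\eta:=N^{-6}$. Say that $K$ *fits* $H$ if there is a unit vector $\zeta=Q_a\zeta\in\mathbb R^H$ with $\sum_x\|D_x\zeta\|^2\le\eta^2$. A pattern can fit patterns other than itself. The next lemma limits how this can happen.

**Lemma 4.** Let $H$ be a pattern with $|H|\le N^2$.

(i) At most $|H|$ rigid patterns of size at most $N$ fit $H$.

(ii) If a rigid pattern $K$ with $|K|\le N$ fits $H$, then either $|H|\ge(1+c)|K|$, or $H$ equals $K$ up to the position of the root.

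**Proof.** If $K$ fits $H$ through $\zeta$, define $J:\mathbb R^K\to\mathbb R^H$ by $J\delta_x:=W_x\zeta$. The vector $W_x\zeta$ is supported on vertices with letter $\ell(x)$, and $(AJ-JA)\delta_x=D_x\zeta$. So $J$ is an $\eta$-map. Its columns have norm at most 1, so $\|J\|\le\sqrt N$. If $K',\zeta',J'$ is a second such triple, then $J'^*J$ is a $2\sqrt N\eta$-map from $\mathbb R^K$ to $\mathbb R^{K'}$, and its entry at the two roots is $\langle\zeta',\zeta\rangle$.

(i) For $K'\ne K$, Lemma 3(b) gives $|\langle\zeta',\zeta\rangle|\le2N^{-7/2}<1/|H|$. The Gram matrix of $|H|+1$ such unit vectors would be strictly diagonally dominant, hence invertible. This is impossible in $\mathbb R^H$.

(ii) Some $v$ has $|J(v,o)|=|\zeta(v)|\ge1/N>|H||K|\eta$. If $H$ is separated, Lemma 3(c) finishes the proof. Suppose it is not.

By Lemma 3(a), the entries of $J^*J-I$ are at most $2N^{-7/2}$ in absolute value, so $\|J^*J-I\|\le2N^{-5/2}$. With $\Pi:=JJ^*$ it follows that
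$$\|J\|\le2,\qquad\|\Pi^2-\Pi\|=O(N^{-5/2}),\qquad\operatorname{tr}\Pi=|K|+O(N^{-5/2}).$$
Put $h(v):=\|J^*\delta_v\|$, so that $h(v)^2=\Pi(v,v)$. We show that $h$ is bounded away from 1 on all of $H$.

Let $uv$ be an edge of $H$, with $a=\ell(v)$ and $b=\ell(u)$. Call it *plain* if $u$ is the only neighbour of $v$ with letter $b$, and $v$ is the only neighbour of $u$ with letter $a$.

If the edge is plain, then $\delta_u=A_{ba}\delta_v$, so $J^*\delta_u$ is within $\eta$ of $A_{ba}J^*\delta_v$. Applying (2) on $K$, and then exchanging $u$ and $v$, we obtain
$$|h(u)-h(v)|\le\eta.\tag{4}$$

If the edge is not plain, let $\Lambda:=A_{ab}A_{ba}$ and $\Delta:=\Lambda^2-\Lambda$. For $v'$ with letter $a$, the entry $\Lambda(v,v')$ counts the common neighbours of $v$ and $v'$ with letter $b$. Either $\Lambda(v,v)\ge2$, or $\Lambda(v,v')\ge1$ for some $v'\ne v$. In both cases
$$\Delta(v,v)=\sum_{v'}\Lambda(v,v')^2-\Lambda(v,v)\ge1.$$
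On $K$ we have $\Delta=0$ by (2). Hence $\|\Delta J\|=O(\eta)$, and so $\|\Delta\Pi\|=O(\eta)$. Let $w:=(I-\Pi)\delta_v$. Since $\Delta\le M^4I$,
$$1\le\langle w,\Delta w\rangle+O(\eta)\le M^4\|w\|^2+O(\eta)=M^4\big(1-h(v)^2\big)+O(N^{-5/2}).$$
That is,
$$h(v)^2\le1-c+O(N^{-5/2}).\tag{5}$$

Since $H$ is connected and not separated, every vertex is joined by fewer than $N^2$ plain edges to an endpoint of an edge that is not plain. By (4), the bound (5) therefore holds at every vertex. Summing it gives
$$|K|\le(1-c)|H|+O(N^{-1/2}).$$
Both $M^4|K|$ and $M^4(1-c)|H|$ are integers, so for large $N$ the error term can be dropped. Thus $|H|\ge|K|/(1-c)\ge(1+c)|K|$. ∎

We can now recover the distribution of the cluster. For a signed measure $\sigma$ on $\mathcal G_*$, with total variation $\|\sigma\|$, put
$$y(H):=\int\mathbb P_{G,o}(\text{cluster}=H)\,d\sigma,\qquad\rho_L(\sigma):=\sum_{w\in\Sigma^{L+1}}\big|R_\sigma\big((Z_0,\dots,Z_L)=w\big)\big| .$$

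**Lemma 5.** There is $L=O(N^{16})$ such that, for every $\sigma$,
$$\sum_H|y(H)|\le Ce^{-N}\|\sigma\|+e^{CN^{16}}\rho_L(\sigma).$$

**Proof.** Assume $\|\sigma\|=1$ and let $Y_n:=\sum_{|H|=n}|y(H)|$. By (1), $Y_n\le e^{-2n}$.

*Rigid patterns carry enough of the mass.* Given which vertices are active, their colours are independent and uniform on $\{1,\dots,k\}$. So $y(H)=y(H^\circ)\pi(H)$. Here $H^\circ$ is $H$ with the colours erased, $y(H^\circ)$ is defined in the same way as $y(H)$, and $\pi(H)$ is the probability that a uniform active colouring of $H^\circ$ gives $H$.

Colour $H^\circ$ one vertex at a time, starting at the root. The result is rigid if each later vertex avoids the colour of the root and the colours of the earlier vertices with which it shares a neighbour. This excludes at most $M^2$ colours, and $M^2/k=c/4$. Therefore
$$\sum_{K\text{ rigid},\ |K|=n}|y(K)|\ge(1-c/4)^nY_n\ge e^{-cn/2}Y_n.\tag{6}$$

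*What the record measures.* Let $\tau:=4M^2N^{15}$. For rigid $K$ with $|K|\le N$, and any pattern $H$ with root $o_H$, let
$$F_K(H):=\langle\delta_{o_H},\Phi_K^\tau\mathbf 1\rangle,$$
where $\mathbf 1$ is the all-ones vector. The polynomial $\Phi_K$ has degree $O(N)$, and the absolute values of its coefficients sum to $e^{O(N)}$. So all the $\Phi_K^\tau$ have degree at most some $L=O(N^{16})$, and coefficient sum $e^{O(N^{16})}$.

Take a monomial $P$ with $j$ factors $A$. Evaluated on the cluster, $\langle\delta_o,P\mathbf 1\rangle$ counts the walks of length $j$ from $o$ whose letters are active and obey the constraints imposed by the factors $Q_a$. Given the colours, this count is the expectation of
$$\mathbb I\{Z_0,\dots,Z_j\text{ are active and obey the constraints}\}\prod_{i<j}\deg O_i .$$
This is a function of the record, bounded by $M^L$. Consequently
$$\Big|\sum_Hy(H)F_K(H)\Big|\le e^{O(N^{16})}\rho_L(\sigma).\tag{7}$$

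*Errors come from larger clusters.* We always have $|F_K(H)|\le\sqrt{|H|}$. By (3), $F_K(K)=1$, and $F_K(H)=0$ if $H$ is $K$ with a different root. If $K$ does not fit $H$, then $\|\Phi_K\|\le1-\eta^2/(4M^2N)$ on $H$, whence $|F_K(H)|\le\sqrt{|H|}\,e^{-N^2}$.

Isolate the term $y(K)$ in (7), and sum over the rigid $K$ of a given size $n\le N$. There are at most $e^{O(N\log N)}$ of them. The terms with $|H|>N^2$, and the other terms in which $K$ does not fit $H$, contribute at most
$$e^{O(N\log N)}\Big(\sum_{m>N^2}\sqrt m\,e^{-2m}+Ne^{-N^2}\Big)\le e^{-3N}.$$
By Lemma 4, the remaining non-zero terms have $|H|\ge(1+c)n$, and each $H$ occurs in at most $|H|$ of them. Together with (6) this gives
$$e^{-cn/2}Y_n\le\sum_{m\ge(1+c)n}m^{3/2}Y_m+e^{-3N}+e^{O(N^{16})}\rho_L(\sigma),\qquad n\le N.\tag{8}$$

*Contraction.* Define
$$\beta_n:=\sup_{m\ge n}e^mY_m<\infty,\qquad\gamma_n:=e^{n+cn/2}\sum_{m\ge(1+c)n}m^{3/2}e^{-m}.$$
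Multiplying (8) by $e^{n+cn/2}\le e^{2N}$ yields
$$e^nY_n\le\gamma_n\beta_{n+1}+\varepsilon,\qquad\text{where }\varepsilon:=e^{-N}+e^{O(N^{16})}\rho_L(\sigma).$$
This also holds for $n>N$, since then $e^nY_n\le e^{-N}$.

The sequence $\gamma_n$ depends only on $M$ and tends to $0$. Choose $n_0=n_0(M)$ with $\gamma_n\le1/2$ for $n\ge n_0$. Then $\beta_{n_0}\le\beta_{n_0}/2+\varepsilon$, so $\beta_{n_0}\le2\varepsilon$. Applying $\beta_n\le(1+\gamma_n)\beta_{n+1}+\varepsilon$ for $n=n_0-1,\dots,1$ gives $\beta_1=O(\varepsilon)$. Hence $\sum_nY_n=O(\varepsilon)$. ∎

**Proof of Theorem 2.** Bounded values of $N$ are covered by taking $\varphi=0$ and increasing $C$. For large $N$, we first express $f$ through the cluster.

Extend $f$ by $0$ to one-vertex graphs. For a finite set of vertices $V\ni o$, let $f(V)$ be the value of $f$ on the component of $o$ in the induced subgraph $G[V]$, with its data. Put
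$$f'(V):=\sum_{o\in V'\subseteq V}(-1)^{|V\setminus V'|}f(V').$$
If some $v\in V$ is not within distance $r$ of $o$ in $G[V]$, the terms with and without $v$ cancel, and $f'(V)=0$. So only connected subsets of $B_G(o,r)$ contribute, and Möbius inversion gives $\sum_Vf'(V)=f(G,o)$.

A connected set $V\ni o$ lies in the cluster with probability $p^{|V|}$. Hence
$$\sum_{o\in V\subseteq\text{cluster}}p^{-|V|}f'(V)$$
has expectation $f(G,o)$. It is a function of the cluster, is bounded by a constant, and vanishes when the cluster is empty. By Lemma 5, for every $\sigma$,
$$\Big|\int f\,d\sigma\Big|\le Ce^{-N}\|\sigma\|+e^{CN^{16}}\rho_L(\sigma).\tag{9}$$

Now work in the finite-dimensional space of $\max(r,L+1)$-local functions. Consider the set of all functions of the form
$$\mathbb E_{G,o}\,\varphi(Z_0,\dots,Z_L)+f_1(G,o),\qquad|\varphi|\le e^{CN^{16}},\quad|f_1|\le Ce^{-N}.$$
It is compact and convex. Every linear functional on the space is given by a signed measure $\sigma$ supported on one representative of each type of ball. The maximum of this functional over our set is the right-hand side of (9). So no hyperplane separates $f$ from the set, and $f$ belongs to it.

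Finally, if $R_\mu=R_{\mu'}$, then letting $N\to\infty$ shows that all local functions have the same integrals under $\mu$ and $\mu'$. ∎

The last step also shows that $\varphi$ can be computed by solving a finite linear program.

## 4 Sampling, estimation

Theorem 2 averages over colourings, whereas the statistician sees one walk in one colouring. On an infinite graph the walk does the averaging itself.

**Lemma 6.** Let $\varphi:\Sigma^{L+1}\to[-B,B]$ and $\bar\varphi(G,v):=\mathbb E_{G,v}\,\varphi(Z_0,\dots,Z_L)$. For every infinite $(G,o)$ and every $n\ge\max(L,2)$,
$$\mathbb E_{G,o}\Big(\frac1n\sum_{t<n}\big(\varphi(Z_t,\dots,Z_{t+L})-\bar\varphi(G,O_t)\big)\Big)^2\le\frac{CB^2(L+1)^2}{\sqrt n}.$$

**Proof.** We recall the proof of a standard bound on the transition probabilities $p_t$ of the walk. Fix $v$, let $\lambda:=1-1/n$, and let $u(x):=\sum_t\lambda^tp_t(v,x)/\deg x$. By reversibility,
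$$u(x)\deg x-\lambda\sum_{y\sim x}u(y)=\mathbb I\{x=v\}.$$
Multiplying by $u(x)$ and summing gives $\sum_{xy\text{ edge}}(u(x)-u(y))^2\le2u(v)$.

Since $G$ is infinite, there is a simple path from $v$ with $\lceil\sqrt n\rceil$ vertices. As $\sum_xu(x)\le n$, one of them has $u(x)\le\sqrt n$. By the Cauchy–Schwarz inequality, $u(v)\le\sqrt n+(2\sqrt n\,u(v))^{1/2}$, so $u(v)\le4\sqrt n$. Since $\lambda^{2n}\ge1/16$, we get $\sum_{t\le2n}p_t(v,v)\le64M\sqrt n$. Therefore
$$\sum_{i,j\le2n}\mathbb P_{G,o}(O_i=O_j)=O(n^{3/2}).\tag{10}$$

Write $\varphi_t:=\varphi(Z_t,\dots,Z_{t+L})$, and let $\tilde\varphi_t$ be its conditional expectation given the walk. Given the walk, $\varphi_s$ and $\varphi_t$ are independent unless the two corresponding segments share a vertex. By (10), the second moment of $\sum_{t<n}(\varphi_t-\tilde\varphi_t)$ is $O(B^2(L+1)^2n^{3/2})$.

Further, $\tilde\varphi_t$ is a function of $O_t,\dots,O_{t+L}$, and its expectation given $O_0,\dots,O_t$ is $\bar\varphi(G,O_t)$. So the differences $\tilde\varphi_t-\bar\varphi(G,O_t)$ are orthogonal at times more than $L$ apart. Their sum has second moment at most $4B^2(2L+1)n$. ∎

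**Theorem 7 (Estimation from one record).** Let $q\ge100M^7$ and let $f:\mathcal G_*\to[0,1]$ be $r$-local. There are statistics $\hat f_n=\hat f_n(Z_0,\dots,Z_{2n})\in[0,1]$ such that, for every infinite $(G,o)$,
$$\mathbb E_{G,o}\Big|\hat f_n-\frac1n\sum_{t<n}f(G,O_t)\Big|\le C\exp\big(-(\log n)^{1/16}/C\big).$$

**Proof.** It is enough to consider large $n$. Apply Theorem 2 with the largest $N$ such that $CN^{16}\le\frac18\log n$. Then $|\varphi|\le n^{1/8}$ and $L\le\log n$. Let $\hat f_n$ be the average $\frac1n\sum_{t<n}\varphi(Z_t,\dots,Z_{t+L})$, truncated to $[0,1]$. By Lemma 6, the expected error is at most $Ce^{-N}+O(n^{-1/8}\log n)$. ∎

Thus the record yields the frequency of any given neighbourhood along the walk, although no neighbourhood is ever observed. The rate requires neither stationarity nor mixing.

**Corollary 8.** Let $q\ge100M^7$. The map $\mu\mapsto R_\mu$ is an affine homeomorphism of $\mathcal S$ onto a closed face of the set of stationary distributions of $\Sigma$-valued time series. It preserves ergodicity and ergodic decompositions.

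**Proof.** For $\mu\in\mathcal S$, the expectation of $\varphi(Z_t,\dots,Z_{t+L})$ equals $\int\bar\varphi\,d\mu$ for every $t$, and $\bar\varphi$ is local. So $R_\mu$ is stationary and depends on $\mu$ continuously and affinely. By Theorem 2 and compactness, the map is a homeomorphism onto a closed set.

If $\mu\in\mathcal E$, Lemma 6 and the ergodic theorem show that the time averages of every $\varphi$ converge in $L^2$ to a constant. Hence $R_\mu$ is ergodic. The ergodic decomposition of any $\mu\in\mathcal S$ is therefore mapped to that of $R_\mu$.

Finally, suppose that a stationary $\nu$ has positive weight in a convex combination equal to $R_\mu$. Its ergodic decomposition is then absolutely continuous with respect to that of $R_\mu$. So $\nu$ is a mixture of distributions $R_{\mu'}$ with $\mu'\in\mathcal E$, and lies in the image. ∎

**Corollary 9.** Let $q\ge100M^7$. There is a single rule which, for every infinite vertex-transitive graph $G$ of degree at most $M$ (without data), almost surely recovers $G$ up to isomorphism from the colours $\xi_{O_0},\xi_{O_1},\dots$ alone.

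**Proof.** The point mass $\mu$ at $G$ belongs to $\mathcal E$, so the record is ergodic. If $G$ has degree $d$, the frequency of the event $\xi_{O_t}=\xi_{O_{t+2}}$ is almost surely $1/d+(1-1/d)/q$. This gives $d$, and hence the whole record. The frequencies of words in the record give $R_\mu$, which determines $\mu$. ∎

This applies to all infinite Cayley graphs of degree at most $M$, including the transient ones.

## 5 Testing: from graphs to time series

Fix a non-decreasing sequence of radii $\varrho(n)\ge1$ that tends to infinity. As in Ryabko (2017), the *sample* $S_n$ is the network induced on the vertices within distance $\varrho(n)$ of $\{O_0,\dots,O_n\}$, with the walk distinguished. A *test* is a sequence of $\{0,1\}$-valued statistics $\psi_n$. It is *based on samples* if $\psi_n$ is a function of $S_n$, and *based on the record* if $\psi_n$ is a function of $Z_0,\dots,Z_n$.

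**Definition 10 (consistency).** Let $\mathcal H_0,\mathcal H_1\subset\mathcal E$.

(i) A test is *strongly* (*weakly*) *asymptotically consistent* if, for $i=0,1$ and every $\mu\in\mathcal H_i$, we have $\psi_n\to i$ almost surely (in probability).

(ii) A family of tests $\psi^\alpha$, $\alpha\in(0,1)$, is *consistent* if, for every $\alpha$, we have $\mathbb E\psi^\alpha_n\le\alpha$ for all $n$ under every $\mu\in\mathcal H_0$, and $\psi_n^\alpha\to1$ almost surely under every $\mu\in\mathcal H_1$.

The second notion is the one used by Ryabko (2017).

**Theorem 11 (Equivalence of samples and records).** Let $q\ge100M^7$ and let $\mathcal H_0,\mathcal H_1\subset\mathcal E$ be arbitrary. For each of the three notions of consistency, a test based on samples exists if and only if a test based on the record exists. The same holds for strongly, and for weakly, consistent estimators of any $[0,1]$-valued parameter defined on a subset of $\mathcal E$.

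**Proof.** *From samples to the record.* Let $s_j\in[0,1]$ be a function of $S_j$ for each $j\ge1$, and let $\varepsilon>0$. The function $f_j(G,o):=\mathbb E_{G,o}s_j$ is local. By Theorem 7, there are integers $n_1<n_2<\cdots$ and statistics $\hat s_j(Z_0,\dots,Z_{2n_j})\in[0,1]$ such that, on every infinite network,
$$\mathbb E_{G,o}|\hat s_j-\bar s_j|\le\varepsilon2^{-j},\qquad\text{where }\bar s_j:=\frac1{n_j}\sum_{t<n_j}f_j(G,O_t).$$
In particular, $\hat s_j-\bar s_j\to0$ almost surely. Define $s'_n:=\hat s_j$ for $2n_j\le n<2n_{j+1}$, and $s'_n:=0$ for $n<2n_1$.

Let $\mu\in\mathcal E$. Stationarity gives $\mathbb E\bar s_j=\mathbb Es_j$, so
$$\sup_n\mathbb Es'_n\le\sup_j\mathbb Es_j+\varepsilon.\tag{11}$$
If $s_j$ tends to a constant $\theta$ in probability, then $\mathbb E|\bar s_j-\theta|\le\mathbb E|s_j-\theta|\to0$. So $s'_n\to\theta$ in probability.

If $s_j\to\theta$ almost surely, then $f_j\to\theta$ $\mu$-almost surely, by dominated convergence. For each $i$, the ergodic theorem gives
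$$\limsup_j|\bar s_j-\theta|\le\int\sup_{j\ge i}|f_j-\theta|\,d\mu\qquad\text{a.s.}$$
The right-hand side tends to $0$ as $i\to\infty$. So $s'_n\to\theta$ almost surely.

This transfers estimators. For asymptotically consistent tests, take $s_j=\psi_j$ and reject when $s'_n>1/2$. For a consistent family, do the same with $s_j=\psi_j^{\alpha/4}$ and $\varepsilon=\alpha/4$. By (11) and Markov's inequality, the level is at most $\alpha$.

*From the record to samples.* Let $s'_n\in[0,1]$ be a function of $Z_0,\dots,Z_n$, and let $s_n$ be its average over the colours. The sample shows the degrees, the data and all coincidences along the walk, so $s_n$ is a function of $S_n$. It has the same expectation as $s'_n$. By dominated convergence, it inherits convergence to a constant, whether almost sure or in probability. For tests, reject when $s_n>1/2$, starting from level $\alpha/2$ in the case of a consistent family. ∎

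By Corollary 8 and Theorem 11, testing $\mathcal H_0$ against $\mathcal H_1$ is equivalent to testing between two sets of stationary ergodic finite-alphabet time series. Any criterion for the latter problem therefore applies to graphs without a new proof.

## 6 Some indistinguishable distributions

One might hope that two colours always suffice, since two colours already reveal the probabilities of return. In fact the number of colours has to grow almost linearly with the degree. As in the examples of Benjamini et al. (2006) for return times, the construction rests on a linear dependence.

**Theorem 12 (Too few colours).** Let $z:=2\lceil2\log_2M\rceil$, and suppose that $qz^2+z+2\le M$. Then there are distinct $\mu,\mu'\in\mathcal E$, on graphs without data, such that $R_\mu=R_{\mu'}$.

The condition holds for all $q\le M/(20\log_2^2M)$ once $M$ is large. It also holds for $q=2$ and $M=2^{13}$.

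**Proof.** Let $s:=z/2$. A *gadget* is a family of $M-1$ distinct $s$-element subsets of $\{1,\dots,z\}$. To attach a gadget to a vertex $i$ of the line $\mathbb Z$, first join $i$ to $z$ new *inner* vertices, numbered $1,\dots,z$. Then, for each set in the family, add an *outer* vertex joined to the inner vertices in that set. Call $i$ together with these vertices a *cell*. All degrees are at most $M$, and the sum $D$ of the degrees in a cell does not depend on the gadget.

Given a distribution $\pi$ on gadgets, attach independent $\pi$-distributed gadgets to all $i\in\mathbb Z$. Choose the root in the cell of $0$ with probability proportional to its degree, and call the resulting distribution $\mu_\pi$. It is stationary, because the degrees form an invariant measure for the walk and the sequence of gadgets is shift-invariant. It is ergodic, because an event invariant under moving the root is a shift-invariant event of an i.i.d. sequence.

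To a coloured cell associate the array $b_\kappa(x,y)$, indexed by colours $\kappa$ and inner vertices $x,y$, possibly equal. It counts the outer vertices of colour $\kappa$ adjacent to both $x$ and $y$. Outer vertices are pairwise non-adjacent and all have degree $s$. Moreover:

- an inner vertex $x$ has degree $1+\sum_\kappa b_\kappa(x,x)$;
- from $x$, the walk passes through an outer vertex of colour $\kappa$ to $y$ with probability $b_\kappa(x,y)/(s\deg x)$;
- in the cell of $0$, the walk starts at an outer vertex of colour $\kappa$ and moves to $y$ with probability $b_\kappa(y,y)/D$.

So the arrays, together with the colours of the non-outer vertices, determine the conditional distribution of the record. The arrays are i.i.d. and independent of those colours. Hence $R_{\mu_\pi}$ depends on $\pi$ only through the distribution of one array, which is a linear function of $\pi$.

There are at most $M^{qz^2}$ arrays. Since $\binom{2s}{s}\ge2^s\ge M^2$, there are at least $\binom{M^2}{M-1}\ge M^{M-1}$ gadgets. Among them we can choose at least
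$$M^{M-1}/z!\ge M^{M-1-z}>M^{qz^2}$$
that are pairwise inequivalent under permutations of $\{1,\dots,z\}$. The distributions of their arrays satisfy a non-trivial linear relation, whose coefficients must sum to zero. Normalising its positive and negative parts gives distributions $\pi,\pi'$ with disjoint supports and $R_{\mu_\pi}=R_{\mu_{\pi'}}$.

Finally, $\mathbb Z$ is the only two-way infinite simple path in these graphs. So a graph determines its gadgets up to equivalence, and $\mu_\pi\ne\mu_{\pi'}$. ∎

These two distributions can be told apart with certainty from a single ball of bounded radius, yet the entire record gives no information about which one is present.

## 7 Discussion

Once the vertices carry short random colours, stationary random graphs become a special case of stationary time series. For consistent testing and estimation, a sample needs neither neighbourhoods nor the identities of the vertices. Several questions remain open.

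The first is the exact **number of colours**. Theorems 2 and 12 place it between $M^{1-o(1)}$ and $100M^7$, which determines the number of bits only up to a constant factor. What matters here is the size of the alphabet rather than the entropy of the colouring. The proof of Theorem 2 only needs $4M^6$ equally likely colours, whose total probability may be an arbitrarily small positive number. The proof of Theorem 12 works for any distribution on $q$ colours. We do not know whether two colours suffice for transitive graphs.

The second concerns the **degrees** in the record. The proof uses them to turn probabilities of words into numbers of walks. For regular graphs they can be omitted, as in Corollary 9. We do not know whether they can be omitted in general.

The third is the **rate**. Theorem 7 reaches accuracy $\varepsilon$ after a number of steps that is quasi-polynomial in $1/\varepsilon$. We have not optimised the exponent 16, and it is open whether a polynomial number of steps is possible.

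Finally, there is a connection with **property testing**, since Theorem 2 also holds for finite graphs. Walks of length $L$ started more than $2L$ apart have independent records. Averaging $\varphi$ over walks from uniformly chosen vertices therefore estimates the frequency of any ball, to any given accuracy, in every sufficiently large connected graph. The length of the colours depends on neither the radius, the accuracy nor the size of the graph. It would be interesting to know which properties can be tested in this way with polynomially many steps.

## References

D. Angluin. Local and global properties in networks of processors. In *Proc. 12th ACM Symposium on Theory of Computing*, pages 82–93, 1980.

I. Benjamini and N. Curien. Ergodic theory on stationary random graphs. *Electron. J. Probab.*, 17(93):1–20, 2012.

I. Benjamini, G. Kozma, L. Lovász, D. Romik, and G. Tardos. Waiting for a bat to fly by (in polynomial time). *Combin. Probab. Comput.*, 15:673–683, 2006.

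D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 28:1011–1015, 1957.

F. den Hollander and J. E. Steif. Random walk in random scenery: a survey of some recent results. In *Dynamics & Stochastics*, IMS Lecture Notes Monogr. Ser. 48, pages 53–65, 2006.

Y. Emek, C. Pfister, J. Seidel, and R. Wattenhofer. Anonymous networks: randomization = 2-hop coloring. In *Proc. ACM Symposium on Principles of Distributed Computing*, 2014.

*Graph reconstruction from the colours observed along a random walk.* Preprint, arXiv:2612.09407, 2026.

R. Gross and U. Grupel. Indistinguishable sceneries on the Boolean hypercube. arXiv:1701.07667, 2017.

E. Lindenstrauss. Indistinguishable sceneries. *Random Structures Algorithms*, 14:71–86, 1999.

M. Löwe and H. Matzinger. Scenery reconstruction in two dimensions with many colors. *Ann. Appl. Probab.*, 12:1322–1347, 2002.

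S. Micali and Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Appl. Math.*, 200:108–122, 2016.

D. Ryabko. Hypotheses testing on infinite random graphs. In *Proc. Algorithmic Learning Theory*, 2017.

J. R. Stallings. Topology of finite graphs. *Invent. Math.*, 71:551–565, 1983.
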